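# Exact and Minimax Recovery of 3D Quasi-geostrophic Currents from Sea Level and Randomly Forced Surface Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reconstructions of subsurface currents from satellite data usually take their vertical structure from a prior, a modal truncation or a reanalysis. We show that a surface record can determine this structure by itself. The setting is the nonlinear, continuously stratified quasi-geostrophic model on a periodic, flat-bottomed domain, with bounded potential vorticity and a surface temperature that has a Brownian component. If the stratification is known and the two lowest horizontal modes are forced, three complex time series, one of sea level and two of temperature, almost surely determine the entire three-dimensional (3D) potential vorticity anomaly. One temperature map then gives the currents at every depth. The record may be arbitrarily short, and the altimeter may have an unknown bias that is smooth in time. If all modes are forced and observed, the stratification is identified too. For $n$ noisy snapshots in a fixed window, with known stratification and forcing that decays at most exponentially in wave number, an explicit estimator recovers each modal coefficient at a polynomial rate and the whole current field at the rate $1/\log n$. For a constant Coriolis parameter, the latter rate is minimax optimal.

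**Keywords:** data fusion, identifiability, minimax rate, oceanic eddy, quadratic covariation.

## 1 Introduction

Mesoscale eddies reach far below the surface, where satellites cannot see them. To steer gliders through such an eddy, Su et al. (2026) learned a surface-to-interior regression from reanalysis data and assumed that it carried over to the real ocean. In the quasi-geostrophic (QG) expansion behind their method, each horizontal wave number has infinitely many vertical coefficients. A snapshot of the sea level anomaly (SLA) and the sea surface temperature anomaly (SSTA) imposes only one linear constraint on them. Their Proposition 1 supplies the rest through a Gaussian prior. This leaves open whether the interior can be learned from surface observations alone.

Other snapshot methods also add assumptions. Surface QG methods tie the interior to the surface density (Lapeyre and Klein, 2006), the isQG method keeps two vertical modes (Wang et al., 2013), and generative methods are trained on reanalysis (Asefi et al., 2026). Data assimilation does use the dynamics. Its guarantees typically concern long-time tracking in dissipative models (Sanz-Alonso and Stuart, 2015). The closest such result is that of Chueshov et al. (2001), who gave conditions under which the top layer of a viscous two-layer model determines its long-time behavior. We know of no earlier exact, finite-time recovery theorem or minimax theory for the nonlinear, continuously stratified model.

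Random fluctuations serve as probes in other fields. Passive imaging recovers a fixed medium from noise carried by linear waves (Helin et al., 2018; Müller and Hohage, 2026). In filtering, the quadratic variation of a noise-free observation is known to act as a further observation (Joannides and LeGland, 1997). We apply this idea to the weather-driven fluctuations of SSTA, modeled as in Frankignoul and Hasselmann (1977). Each fluctuation induces a known current at every depth. That current displaces potential vorticity, and the displacement changes the SLA tendency. The covariation of the two surface signals is therefore a linear functional of the instantaneous interior state, although the dynamics are nonlinear.

This study makes two main contributions. First, we prove that these covariations identify the potential vorticity anomaly of every flow satisfying Assumptions 1 and 2 below, once the two lowest modes are forced (Theorem 1). No smallness, genericity, dissipation or vertical truncation is needed. Second, when all modes are sufficiently forced, we give an inversion formula for each vertical mode and an estimator with error $O(1/\log n)$ (Theorem 2). We prove a matching lower bound for a constant Coriolis parameter (Theorem 3).

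Several tools are borrowed. The iteration in Theorem 1 is a stochastic form of the observability calculus of Hermann and Krener (1977), and it spreads through Fourier space as in Hairer and Mattingly (2006). Products of harmonic functions and complex wave vectors go back to Calderón (1980), whose problem also has logarithmic statistical rates (Abraham and Nickl, 2019). Measurement noise is handled by pre-averaging (Jacod et al., 2009). The lower bound uses the analyticity of Lagrangian fluid equations (Shnirelman, 2012; Zheligovsky and Frisch, 2014) and the parameter trick of Angenent (1990).

Section 2 sets out the model and data. Section 3 treats exact recovery, Section 4 constructs the estimator, and Section 5 gives its risk. All proofs are in the Supplementary Material (SM), which follows the references.

## 2 Scientific problem, physical model and data

After rescaling, the domain is $\mathcal D=\mathbb T^2\times(-1,0)$, where $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ has normalized measure. Time runs over $[0,T]$ for an arbitrary $T>0$. Write $f=\sum_k f_k(z)e^{ik\cdot x}$ and $\langle f,g\rangle=\int_{\mathcal D}fg$, and define the horizontal Sobolev norms
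$$\|f\|_r^2=\sum_k\max(1,|k|)^{2r}\|f_k\|_{L^2(-1,0)}^2,\qquad \|f\|=\|f\|_0 .$$
Let $\mathbb Z^2_*=\mathbb Z^2\setminus\{0\}$, $k^\perp=(-k_2,k_1)$ and $l\times k=l_1k_2-l_2k_1$. The coordinate vectors are $e_1,e_2$, and $\nabla$ is the horizontal gradient.

### 2.1 Quasi-geostrophic model

The potential vorticity $q$, stream function $\psi$ and current $u=\nabla^\perp\psi$ satisfy
$$\partial_tq+\nabla\cdot(uq)+\beta u_2=S, \tag{2.1}$$
$$(s\psi_k')'-|k|^2\psi_k=q_k,\qquad (s\psi_k')(0)=\theta_k,\qquad \psi_k'(-1)=0\qquad(k\in\mathbb Z_*^2). \tag{2.2}$$
Primes denote $z$-derivatives. The stratification $s(z)$, the scaled squared ratio of the Coriolis and buoyancy frequencies, is positive and Lipschitz on $[-1,0]$. The constant $\beta$ is the gradient of the Coriolis parameter, and $S$ is an unknown source. Up to known factors, $\theta$ is the SSTA and $\eta=\psi|_{z=0}$ is the SLA. Horizontal means do not affect $u$, so we take those of $\psi$ and $\theta$ to be zero.

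For $\lambda\in\mathbb C$, let $A(\lambda,z)$ solve $(sA')'=\lambda A$ with $A=1$ and $A'=0$ at $z=-1$. Put
$$P(\lambda)=(sA')(\lambda,0)=\lambda\int_{-1}^0A(\lambda,z)\,dz,\qquad G_k(z)=\frac{A(|k|^2,z)}{P(|k|^2)}.$$
Let $0=\lambda_0<\lambda_1<\cdots$ be the Neumann eigenvalues of $-\partial_z s\,\partial_z$. The orthonormal vertical modes are $F_\nu=A(-\lambda_\nu,\cdot)/a_\nu$, where $a_\nu=\|A(-\lambda_\nu,\cdot)\|$. With $q_{m\nu}=\int q_mF_\nu\,dz$, we have $u=u^{\rm sur}+u^{\rm int}$, where
$$u^{\rm sur}=\sum_{m\ne0}im^\perp\theta_mG_me^{im\cdot x},\qquad u^{\rm int}=-\sum_{m\ne0}\sum_{\nu\ge0}\frac{im^\perp q_{m\nu}}{|m|^2+\lambda_\nu}F_\nu e^{im\cdot x}. \tag{2.3}$$
This is the periodic form of expansion (4.2) in Su et al. (2026). An SSTA map gives $u^{\rm sur}$, so the unknown part is $u^{\rm int}$.

### 2.2 Surface data

The altimeter reports $\eta+d$, where $d$ is an unknown bias. Let $W_k=\overline{W_{-k}}$ be complex Brownian motions with $\mathbb E|W_k(t)|^2=t$, independent across pairs $\pm k$.

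**Assumption 1.** For some constants $\sigma_k=\sigma_{-k}\ge0$ with $\sum|k|^2\sigma_k^2<\infty$,
$$\theta(t)=\theta(0)+\int_0^tb(r)\,dr+B(t),\qquad B(t)=\sum_{k\neq0}\sigma_kW_k(t)e^{ik\cdot x}.$$

**Assumption 2.** Almost surely, $q$ is weakly continuous in time and solves (2.1)–(2.2) in distributions. A finite random variable $\Lambda\ge1$ bounds $\|q\|_{L^\infty}$, $\|\theta\|_1$, $\|b\|$, $\|S\|$, $\|\partial_tS\|$, $|\partial_td_k|$ and $|\partial_t^2d_k|$, uniformly in $t$ and $k$.

The drift $b$ is unknown and may depend on the flow in any way, so it can include surface advection and mixed-layer processes. We need neither adaptedness nor uniqueness of solutions.

For bounded $g$, define the interior moment $Y_{k,g}(t)=\int q_k(t,z)g(z)\,dz$. Green's identity in (2.2) gives
$$Y_k:=Y_{k,G_k}=G_k(0)\theta_k-\eta_k. \tag{2.4}$$
This is the single constraint that a snapshot places on $q_k$. We ask three questions.

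- Q1. Does one surface record determine the interior without a prior?
- Q2. How can the coefficients $q_{m\nu}$ be computed from it?
- Q3. What accuracy is possible from finitely many noisy snapshots?

## 3 Exact recovery of interior currents

### 3.1 Covariation of sea level tendency and temperature

Fix $t\in[0,T]$ and an integer $N\geq1$. Let $\delta=T/(2N^2)$ and $t_i=\max(0,t-T/N)+2i\delta$. Write $\Delta_i\theta_l=\theta_l(t_i+2\delta)-\theta_l(t_i)$, and define
$$\mathcal C_N(Y,\theta_l)=\frac1{N\delta^2}\sum_{i=0}^{N-1}\{Y(t_i+2\delta)-2Y(t_i+\delta)+Y(t_i)\}\overline{\Delta_i\theta_l},\qquad \mathcal V_N(\theta_l)=\frac1{2N\delta}\sum_{i=0}^{N-1}|\Delta_i\theta_l|^2 .$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $k\ne l$ lie in $\mathbb Z^2_*$, and $g$ is bounded. For each $t$, almost surely as $N\to\infty$ through powers of two,*
$$\mathcal C_N(Y_{k,g},\theta_l)\to\sigma_l^2\,(l\times k)\,Y_{k-l,\,G_lg}(t),\qquad \mathcal V_N(\theta_l)\to\sigma_l^2. \tag{3.1}$$
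*The limits are unchanged if $Y_{k,g}$ is replaced by $Y_{k,g}-d_k$.*

The self-interaction of the flow, the source, the drift and the bias all drop out. Moreover, (3.1) turns one interior moment into another, so it can be iterated.

### 3.2 Identification

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\sigma_{e_1}\sigma_{e_2}>0$. There is a measurable procedure, depending only on $s$ and $T$, that takes the three paths*
$$\eta_{e_1}+d_{e_1},\qquad\theta_{e_1},\qquad\theta_{e_2}$$
*on $[0,T]$ and almost surely returns $q_m(t,\cdot)$ for all $m\ne0$ and all $t\in[0,T]$. These paths therefore determine $u^{\rm int}$. Together with the map $\theta(t)$, they determine $u(t)$ throughout $\mathcal D$.*

The temperature need not be as rough as Brownian motion. The next result allows, for example, an Ornstein–Uhlenbeck heat flux.

**Corollary 1.** *Let $r\ge1$ be an integer and $d=0$. Theorem 1 remains true, with a procedure that also depends on $r$, if $\theta\in C^r([0,T];H^1)$ and Assumption 1 is imposed on $\partial_t^r\theta$ instead of $\theta$, provided that $\partial_t^jq$ and $\partial_t^jS$ are almost surely bounded in $L^2(\mathcal D)$ for $j\le r+1$.*

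**Corollary 2.** *Under Assumptions 1 and 2 with all $\sigma_k>0$, the full record $(\eta+d,\theta)$ almost surely determines the stratification $s$, and hence $u$.*

Both data sources are needed, and so is forcing in two directions.

**Proposition 2.** *Let $\beta=0$ and $S=d=0$. In each case below, there are two flows satisfying Assumptions 1 and 2 whose fields $u^{\rm int}$ differ with positive probability:*

*(a) they share both $\eta$ and $\theta$, and $\sigma_k>0$ exactly for $k$ parallel to $e_2$;*

*(b) they share $\theta$, and all $\sigma_k>0$;*

*(c) they share $\eta$, and all $\sigma_k>0$.*

Parts (b) and (c) use the fact that the drift $b$ is unspecified.

## 4 Modal inversion and estimation

### 4.1 Inversion formula

When all modes are forced and observed, one application of (3.1) suffices. For $m\in\mathbb Z^2_*$, define the entire function
$$\mathcal F_m(\xi)=\int_{-1}^0q_m(t,z)\,A(\xi\cdot\xi,z)\,A\big((\xi-m)\cdot(\xi-m),z\big)\,dz,\qquad\xi\in\mathbb C^2,$$
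where the dot product is bilinear. By (2.4) and (3.1), it is observable at every lattice point $k$ with $k\times m\neq0$:
$$\mathcal F_m(k)=\frac{P(|k|^2)P(|k-m|^2)}{k\times m}\,\lim_N\frac{\mathcal C_N(Y_k-d_k,\theta_{k-m})}{\mathcal V_N(\theta_{k-m})}. \tag{4.1}$$

Now set
$$r_{m\nu}=\frac{|m|^2+\lambda_\nu}{|m|},\qquad \xi_{m\nu}=m-\frac{r_{m\nu}}{2|m|}(m+im^\perp).$$
Direct calculation gives $|\xi_{m\nu}|\le r_{m\nu}$, $\xi_{m\nu}\cdot\xi_{m\nu}=-\lambda_\nu$ and $(\xi_{m\nu}-m)\cdot(\xi_{m\nu}-m)=0$. Since $A(0,z)=1$,
$$q_{m\nu}(t)=a_\nu^{-1}\mathcal F_m(\xi_{m\nu}). \tag{4.2}$$
Thus each barotropic or baroclinic amplitude is a surface covariation continued to a complex wave vector. The continuation is carried out by a quantitative form of Carlson's theorem.

**Lemma 1.** *For $\tau,p>0$ there is an integer $K$ with the following property. For each integer $R\ge1$ and each $w\in\mathbb C^2$ with $|w|\le R$, there are explicit weights $c_k(w)$, $k\in\{1,\dots,KR\}^2$, such that*
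$$\sum_k|c_k(w)|\le e^{KR},\qquad \Big|F(w)-\sum_kc_k(w)F(k)\Big|\le e^{-pR}$$
*for every entire $F$ with $|F(\xi)|\le \exp\{\tau(|\operatorname{Re}\xi_1|+|\operatorname{Re}\xi_2|)\}$.*

If $m_1m_2>0$, we use the reflected version of the lemma, whose nodes lie in the fourth quadrant. With this convention, every node satisfies $k\times m\ne0$.

### 4.2 Estimation from noisy snapshots

Suppose that $\eta_k+d_k$ and $\theta_k$ are observed at the times $iT/n$, $1\le i\le n$, for one $k$ in each pair $\pm k$. The errors are independent, centered, circular complex Gaussians of fixed variance $\varsigma^2>0$, independent of the flow. Let $s$ be known, and let $\mathcal P(M)$ be the class of laws satisfying Assumptions 1 and 2 with
$$\sum|k|^2\sigma_k^2\le M,\qquad \sigma_k\ge e^{-M|k|},\qquad \mathbb E\Lambda^8\le M .$$

The estimator has three stages. First, at any required time, average the $\lceil\sqrt n\rceil$ nearest observations to obtain $\tilde\theta_k$ and $\tilde\eta_k$. Put $\tilde Y_k=G_k(0)\tilde\theta_k-\tilde\eta_k$.

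Second, take $N=\lceil n^{1/16}\rceil$. Define $\hat{\mathcal F}_m(k)$ by replacing the limit in (4.1) with
$$\mathcal C_N(\tilde Y_k,\tilde\theta_{k-m})\big/\max\{\mathcal V_N(\tilde\theta_{k-m}),\,e^{-2M|k-m|}\}.$$

Third, let $D=\int_{-1}^0s^{-1/2}dz$ and $R=\lfloor c_*\log n\rfloor$. Use Lemma 1 with $\tau=2D$ and $p=D+1$ to set
$$\hat q_{m\nu}(t)=a_\nu^{-1}\sum_kc_k(\xi_{m\nu})\hat{\mathcal F}_m(k)\qquad\text{for } r_{m\nu}\le R. \tag{4.3}$$
The estimate $\hat u(t)$ is obtained from (2.3) using $\tilde\theta_m(t)$ for $|m|\le R$ and $\hat q_{m\nu}(t)$ for $r_{m\nu}\le R$. All other terms are omitted.

## 5 Results on estimation error

**Theorem 2.** *There are $c_*,\gamma,C>0$, depending only on $s,\beta,T,\varsigma$ and $M$, such that for all large $n$, uniformly over $\mathcal P(M)$ and $t\in[0,T]$,*
$$\max_{r_{m\nu}\le R}\mathbb E|\hat q_{m\nu}(t)-q_{m\nu}(t)|\le Cn^{-\gamma},\qquad \mathbb E\|\hat u(t)-u(t)\|\le\frac C{\log n}.$$

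The case $t=T$ is real-time estimation. Every fixed mode is eventually estimated at the same polynomial rate. The logarithm comes from the unresolved modes, and no other method removes it.

**Theorem 3.** *Let $\beta=0$ and let $M$ exceed a constant depending only on $T$. There is $c>0$ such that, for all large $n$ and every $t\in[0,T]$,*
$$\inf_{\check u}\ \sup_{\mathcal P(M)}\ \mathbb E\|\check u-u(t)\|\ge\frac c{\log n},$$
*where the infimum is over all estimators. The bound holds even if $b=S=d=0$ and the $\sigma_k$ are known.*

The proof constructs two exact nonlinear solutions whose currents differ by order $1/\mu$ while their sea levels differ by $O(e^{-\rho\mu})$, for every integer $\mu\ge1$. The bound also applies to networks trained on any amount of independent data whose law does not depend on the target flow.

## 6 Discussion

Within this model, the ambiguity of a snapshot disappears in a randomly forced time series. The missing information lies in the covariation of SSTA with the SLA tendency across different wave numbers. A prior is then unnecessary for identification. By Theorem 3, however, some further restriction on the flow is necessary for uniform accuracy beyond $1/\log n$.

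The results assume a periodic domain, the bottom condition in (2.2), and the validity of (2.1) on the short time scales sampled. Real altimetry also contains unbalanced motions on those scales. The constants in Theorem 2 are far from practical, and we make no claim about performance on satellite data. Recovery from a bounded surface patch, and recovery for generic unforced flows with continuous stratification, are not settled here.

---

# Supplementary Material

The constants $C,c>0$ are nonrandom and may change from line to line. They depend only on $s,\beta,T,\varsigma,M$ and on upper bounds for $\|g\|_\infty$ and $\sum|k|^2\sigma_k^2$. We write $s_-=\min s$ and $s_+=\max s$.

## S1 Vertical profiles

**Lemma S1.** *(a) Each $G_k$ is positive and strictly increasing. With $c_0=\min(1,1/s_+)$,*
$$|k|G_k(z)+s(z)G_k'(z)\le Ce^{c_0|k|z}.$$
*(b) For $\xi\in\mathbb C^2$, $|A(\xi\cdot\xi,z)|\le Ce^{D|\operatorname{Re}\xi|}$. Moreover, $a_\nu\ge c$ for all $\nu$.*

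*Proof.* (a) For $\lambda>0$, the identity $sA'=\lambda\int_{-1}^zA$ gives positivity and monotonicity. It also gives $0\le sG_k'\le1$ and $|k|^2\int G_k=1$. Averaging over $[-1/|k|,0]$ yields $|k|G_k(0)\le1+1/s_-$. The function $w=|k|G_k+sG_k'$ thus has $w(0)\le C$, and it satisfies $w'\ge c_0|k|w$. This proves (a).

(b) Let $\lambda=\kappa^2\neq0$, $v=\kappa s^{1/4}A$ and $w=s^{3/4}A'$. Then
$$v'=\kappa s^{-1/2}w+\frac{s'}{4s}v,\qquad w'=\kappa s^{-1/2}v-\frac{s'}{4s}w.$$
Hence $\mathcal E=|v|^2+|w|^2$ satisfies
$$|\mathcal E'|\le\{2s^{-1/2}|\operatorname{Re}\kappa|+|s'|/(2s)\}\,\mathcal E,\qquad \mathcal E(-1)=|\kappa|^2s(-1)^{1/2}.$$
Gronwall's inequality gives $|A(\kappa^2,z)|\le Ce^{D|\operatorname{Re}\kappa|}$. If $\kappa^2=\xi\cdot\xi$, then
$$2(\operatorname{Re}\kappa)^2=|\xi\cdot\xi|+\operatorname{Re}(\xi\cdot\xi)\le2|\operatorname{Re}\xi|^2,$$
which proves the first claim.

For $\kappa^2=-\lambda_\nu<0$, Gronwall's inequality also gives $\mathcal E\ge c\lambda_\nu$. Since $\int sA'^2=\lambda_\nu a_\nu^2$, we have $\int\mathcal E\le C\lambda_\nu a_\nu^2$. Thus $a_\nu\ge c$. Finally, $a_0=1$. ∎

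By (2.3) and Lemma S1(a),
$$\|u^{\rm sur}\|_r\le C\|\theta\|_r,\qquad\|u^{\rm int}\|_{r+1}\le\|q\|_r. \tag{S1}$$

## S2 Proof of Proposition 1

Fix $k$ and $g$. Put $Y=Y_{k,g}$ and
$$\Gamma_j(t)=(j\times k)\int q_{k-j}(t)G_jg\,dz-i\beta k_1\mathbb 1_{j=k}\int G_kg\,dz .$$
Lemma S1(a) and Parseval's identity give $\sum_j|\Gamma_j|^2\le C\Lambda^2|k|^2$.

**Lemma S2.** *The path $Y$ is continuously differentiable. For $t,r_1,r_2\in[0,T]$, with $\Delta f=f(r_2)-f(r_1)$,*
$$\Big|\Delta\dot Y-\sum_j\sigma_j\Gamma_j(t)\Delta W_j\Big|\le C\Lambda^3|k|^2\big(|r_2-r_1|+|r_1-t|\,\|\Delta B\|_1\big).$$

*Proof.* By (S1), $\|u\|_1\le C\Lambda$. Equation (2.1) then gives $\|\partial_tq\|_{-1}\le C\Lambda^2$, so
$$\|\Delta q\|_{-1}+\|\Delta u^{\rm int}\|\le C\Lambda^2|r_2-r_1|. \tag{S2}$$
Since (2.1) has no vertical derivative, we may test it against $\varphi=e^{-ik\cdot x}g(z)$. This gives
$$\dot Y=\langle q,u\cdot\nabla\varphi\rangle-\beta\langle u_2,\varphi\rangle+\langle S,\varphi\rangle, \tag{S3}$$
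which is continuous in time. Therefore
$$\Delta\dot Y=\langle\Delta q,u(r_2)\cdot\nabla\varphi\rangle+\langle\Delta S,\varphi\rangle+\langle q(r_1),\Delta u\cdot\nabla\varphi\rangle-\beta\langle\Delta u_2,\varphi\rangle .$$
The first two terms are $O(\Lambda^3|k|^2|r_2-r_1|)$, by (S2), Assumption 2 and the bound $\|u\cdot\nabla\varphi\|_1\le C\Lambda|k|^2$.

Let $u^B=\nabla^\perp\sum_j\sigma_j\Delta W_jG_je^{ij\cdot x}$. By (S1) and (S2), $\|\Delta u-u^B\|\le C\Lambda^2|r_2-r_1|$. We may thus replace $\Delta u$ by $u^B$ at a cost of the same order. Replacing $q(r_1)$ by $q(t)$ then costs at most
$$\|q(r_1)-q(t)\|_{-1}\|u^B\cdot\nabla\varphi\|_1\le C\Lambda^2|k|^2|r_1-t|\,\|\Delta B\|_1.$$
What remains is $\sum_j\sigma_j\Gamma_j(t)\Delta W_j$, because
$$\nabla^\perp(G_je^{ij\cdot x})\cdot\nabla\varphi=(j\times k)G_jg\,e^{i(j-k)\cdot x}.\qquad∎$$

Below, $Z$ denotes a nonnegative random variable that may change with each occurrence and with every index, and that satisfies $\mathbb EZ^p\le C_p$ for all $p$, uniformly in the indices. Products and averages of such variables are of the same kind.

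**Lemma S3.** *Let $|\partial_t^2f|\le\Lambda$. Suppose that, at each time used by $\mathcal C_N$,*
$$|\tilde Y-(Y-f)|\le\Lambda^3|k|^2\delta^2Z,\qquad|\tilde\theta_l-\theta_l|\le\Lambda\delta Z.$$
*Then*
$$|\mathcal C_N(\tilde Y,\tilde\theta_l)-\sigma_l^2\Gamma_l(t)|+|\mathcal V_N(\tilde\theta_l)-\sigma_l^2|\le\Lambda^4|k|^2N^{-1/2}Z .$$

*Proof.* Put
$$U_{ij}=\delta^{-1}\int_{t_i}^{t_i+\delta}\{W_j(r+\delta)-W_j(r)\}\,dr,\qquad V_i=W_l(t_i+2\delta)-W_l(t_i).$$
The $i$th second difference of $Y$ equals $\int_{t_i}^{t_i+\delta}\{\dot Y(r+\delta)-\dot Y(r)\}\,dr$. In this integral, $|r-t|\le T/N\le C\delta^{1/2}$. Lemma S2 and the hypotheses give
$$\delta^{-1}\{\tilde Y(t_i+2\delta)-2\tilde Y(t_i+\delta)+\tilde Y(t_i)\}=\sum_j\sigma_j\Gamma_j(t)U_{ij}+O(\Lambda^3|k|^2\delta Z),$$
and $\Delta_i\tilde\theta_l=\sigma_lV_i+O(\Lambda\delta Z)$. By Cauchy–Schwarz, the sum over $j$ is at most $\Lambda|k|\delta^{1/2}Z$ in modulus. Multiplying and averaging over $i$,
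$$\mathcal C_N=\sigma_l^2\Gamma_l(t)+\sigma_l\sum_j\sigma_j\Gamma_j(t)\epsilon_j+O(\Lambda^4|k|^2\delta^{1/2}Z),\qquad \epsilon_j=\frac1{N\delta}\sum_iU_{ij}\overline{V_i}-\mathbb 1_{j=l}.$$

The products $U_{ij}\overline{V_i}/\delta$ are independent over $i$. They have mean $\mathbb 1_{j=l}$ and uniformly bounded moments of each order. Hence $\|\epsilon_j\|_{L^p}\le C_pN^{-1/2}$. Minkowski's inequality gives $(\sum_j\sigma_j^2|\epsilon_j|^2)^{1/2}\le N^{-1/2}Z$. A pathwise Cauchy–Schwarz inequality now bounds the middle term, so no independence between $\Gamma$ and $W$ is needed.

The bound for $\mathcal V_N$ follows in the same way from $\mathbb E|V_i|^2=2\delta$. ∎

To prove Proposition 1, apply Lemma S3 with $\tilde Y=Y-f$ and $\tilde\theta_l=\theta_l$, where $f=0$ or $f=d_k$. The expectations of $N^{-1/2}Z$ are summable over powers of two, so these variables tend to zero almost surely. Since $\Lambda<\infty$, (3.1) follows. ∎

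## S3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For $l\in\{\pm e_1,\pm e_2\}$ the path $\theta_l$ is observed, because $\theta_{-l}=\overline{\theta_l}$. All four of these wave vectors have the same profile $G_l=G$. Call the step $k\to k-l$ *admissible* if $l$ is one of them and $l\times k\ne0$.

Work on the event of probability one where (3.1) holds for all admissible steps, all $g=G^r$ with $r\in\mathbb N$, and all rational $t$. The moments are continuous in $t$. Along an admissible step, the path $Y_{k,G^r}$ therefore determines the whole path $Y_{k-l,G^{r+1}}$. By (2.4) we observe $Y_{e_1,G}-d_{e_1}$. The step $l=e_2$ removes the bias and gives $Y_{(1,-1),G^2}$.

A step parallel to $e_1$ is admissible when $k_2\ne0$, and a step parallel to $e_2$ is admissible when $k_1\ne0$. Admissible steps are reversible. They also connect $\mathbb Z^2_*$: a point with $k_1\ne0$ can move to $(k_1,1)$ and then to $(1,1)$, and a point with $k_1=0$ can first move to $(1,k_2)$.

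Thus, for each $m\ne0$, we obtain $Y_{m,G^r}$ for some $r=r(m)$. Stepping away from $m$ and back repeatedly, we obtain
$$\int_{-1}^0q_m(t,z)\,G(z)^{r+2j}\,dz\qquad\text{for all } j\ge0\text{ and all } t.$$
The function $G$ is continuous, positive and strictly increasing. By the Weierstrass theorem, the functions $G^{r+2j}$ span a dense subspace of $L^2(-1,0)$. Gram–Schmidt orthonormalization then expresses $q_m(t,\cdot)$ as a convergent series in these moments. Every operation used is a countable limit of measurable operations depending only on $s$ and $T$. ∎

*Proof of Corollary 1.* Differentiate (S3) $r$ times. By Leibniz's rule, (S1) and the added hypotheses,
$$\partial_t^{r+1}Y=\langle q,\partial_t^ru^{\rm sur}\cdot\nabla\varphi\rangle-\beta\langle\partial_t^ru_2^{\rm sur},\varphi\rangle+(\text{a Lipschitz function of } t).$$
After enlarging $\Lambda$, the proofs of Lemmas S2 and S3 apply to the pair $(\partial_t^rY,\partial_t^r\theta_l)$ and give the same limits (3.1). Repeat the preceding proof, differentiating each path $r$ times before each step. ∎

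## S4 Proofs of Lemma 1, Corollary 2 and Theorem 2

*Proof of Lemma 1.* We begin with one variable. Suppose $|F(\zeta)|\le e^{\tau|\operatorname{Re}\zeta|}$ and $|w|\le R$. For an integer $L\ge1$, let
$$\pi_j(\zeta)=\frac{j-\zeta}{j+4R+\zeta},\qquad\Pi=\prod_{j=1}^L\pi_j .$$
On the half-plane $\operatorname{Re}\zeta\ge-2R$ we have $|F(\zeta)e^{-\tau\zeta}|\le e^{4\tau R}$. There also $|\pi_j|\le1$, with equality on the boundary line. Integrate
$$F(\zeta)e^{\tau(w-\zeta)}\,\frac{(w+3R)\,\Pi(w)}{(\zeta-w)(\zeta+3R)\,\Pi(\zeta)}$$
along that line. The integrand is $O(|\zeta|^{-2})$ at infinity in the half-plane, so the contour may be closed to the right. The residues sum to $F(w)-\sum_{j=1}^Lc_j(w)F(j)$, where
$$c_j(w)=e^{\tau(w-j)}\,\frac{(w+3R)(2j+4R)}{(j+3R)(w+j+4R)}\prod_{r\ne j}\frac{\pi_r(w)}{\pi_r(j)} .$$
The case where $w$ is a node follows by continuity.

Along the line, $\int|\zeta-w|^{-1}|\zeta+3R|^{-1}|d\zeta|\le\pi/R$ by Cauchy–Schwarz. Also,
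$$|\Pi(w)|\le\prod_{j=1}^L\frac{j+R}{j+3R}=\prod_{r=R+1}^{3R}\frac r{L+r}\le(3R/L)^{2R}.$$
Hence
$$\Big|F(w)-\sum_jc_j(w)F(j)\Big|\le\epsilon(L):=2e^{5\tau R}(3R/L)^{2R}. \tag{S4}$$
For the weights, $\prod_{r\ne j}|\pi_r(j)|^{-1}\le(2L+4R)^{L-1}/\{(j-1)!\,(L-j)!\}$. The binomial theorem gives
$$\sum_j|c_j(w)|e^{\tau j}\le3e^{\tau R}\,\frac{(4L+8R)^{L-1}}{(L-1)!}\le3e^{(\tau+8)R+4L}. \tag{S5}$$

In two variables, take products of these weights, with $L_1=K_1R$ nodes in the first variable and $L_2=K_2R$ nodes in the second. Applying (S4) in each variable in turn bounds the error by
$$e^{\tau R}\epsilon(L_1)+3e^{(\tau+8)R+4L_1}\epsilon(L_2).$$
Choose $K_1$, and then $K_2$, so that each term is at most $e^{-pR}/2$ for all $R\ge1$. Choose $K\ge\max(K_1,K_2)$ large enough that (S5) gives the stated bound on the weights, and give unused nodes weight zero. ∎

*Proof of Corollary 2.* The path $\theta_k$ is not Lipschitz, because $\mathcal V_N(\theta_k)\to\sigma_k^2>0$. By (2.4), $G_k(0)$ is therefore the only number $c$ for which $\eta_k+d_k-c\theta_k$ is Lipschitz. So the record determines $A(\kappa^2,0)/P(\kappa^2)$ at all positive integers $\kappa$.

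Suppose two stratifications, with profiles $A_1$ and $A_2$, share these values. The entire function
$$A_1(\kappa^2,0)\int A_2(\kappa^2,z)\,dz-A_2(\kappa^2,0)\int A_1(\kappa^2,z)\,dz$$
vanishes at the positive integers. By Lemma S1(b), it is $O(e^{\tau|\operatorname{Re}\kappa|})$ for some $\tau$. Letting $L\to\infty$ in (S4) shows that it vanishes identically. Hence the record determines $A(\lambda,0)/P(\lambda)$ for all $\lambda>0$.

Set $y=\int_z^0s^{-1}$ and $\mathfrak m(y)=-z$, and extend $\mathfrak m$ as a constant past the bottom. The equation for $A$ becomes the string equation $dA_y=\lambda A\,d\mathfrak m$. Its characteristic function is $-A/A_y|_{y=0}=A(\lambda,0)/P(\lambda)$. Krein's theorem states that the characteristic function on $\lambda>0$ uniquely determines the mass function of a string (Kotani and Watanabe, 1982). Thus $\mathfrak m$ is determined, and so is $s=d\mathfrak m/dy$. Theorem 1 now gives $u$. ∎

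*Proof of Theorem 2.* Each local average uses observations within time $Cn^{-1/2}$ of its target. By (S3), $Y_k-d_k$ has Lipschitz constant at most $C\Lambda^2|k|$. Hence
$$|\tilde\theta_l-\theta_l|\le\Lambda n^{-1/4}Z,\qquad|\tilde Y_k-(Y_k-d_k)|\le\Lambda^2|k|n^{-1/4}Z .$$
Since $\delta^2\asymp n^{-1/4}$ and $\sup_k\|G_k\|_\infty\le C$, Lemma S3 applies. Moreover, $\mathbb E(\Lambda^4Z)\le C$ because $\mathbb E\Lambda^8\le M$.

Let $l=k-m$ and $v=\max(\mathcal V_N,e^{-2M|l|})$. Since $\sigma_l^2\ge e^{-2M|l|}$,
$$|\mathcal C_N/v-\Gamma_l|\le e^{2M|l|}\big(|\mathcal C_N-\sigma_l^2\Gamma_l|+|\Gamma_l|\,|\mathcal V_N-\sigma_l^2|\big).$$
Here $|\Gamma_l|\le C\Lambda|k|$. The expansion of $\Delta_i\tilde\theta_l$ in Lemma S3 gives $|\mathcal V_N-\sigma_l^2|\le\Lambda^2N^{-1/2}Z$. By Lemma S1(b), $P(|k|^2)\le Ce^{C|k|}$. For $|m|\le R$ and every node $k$, it follows that
$$\mathbb E|\hat{\mathcal F}_m(k)-\mathcal F_m(k)|\le e^{CR}n^{-1/32}.$$

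Lemma S1(b) also gives $|\mathcal F_m(\xi)|\le C\Lambda e^{D|m|}e^{2D|\operatorname{Re}\xi|}$. If $r_{m\nu}\le R$, then $|m|\le R$ and $|\xi_{m\nu}|\le R$. Combining (4.2), (4.3), Lemma 1 and $a_\nu\ge c$, we obtain
$$\mathbb E|\hat q_{m\nu}-q_{m\nu}|\le Ce^{-R}+e^{C_1R}n^{-1/32},$$
where $C_1$ does not depend on $c_*$. Taking $c_*=1/(64C_1)$ proves the first bound, with $\gamma=\min(c_*,1/64)$.

By the min–max principle, $\lambda_\nu\ge s_-\pi^2\nu^2$. So at most $CR^3$ coefficients are retained, and their errors contribute $O(R^3n^{-\gamma})$ to the risk of $\hat u$. By (2.3), the omitted part of $u^{\rm int}$ has squared norm
$$\sum_{r_{m\nu}>R}|q_{m\nu}|^2/r_{m\nu}^2\le\Lambda^2/R^2.$$
By (S1), the omitted part of $u^{\rm sur}$ has norm at most $C\Lambda/R$. This proves the second bound. ∎

## S5 Proofs of Theorem 3 and Proposition 2

Throughout this section $\beta=0$ and $S=0$. Let $\mathbb A$ be the space of complex functions on $\mathcal D$ with $\|f\|_{\mathbb A}=\sum_k\|f_k\|_\infty<\infty$. Let $\mathbb A^1$ have the norm $\|f\|_{\mathbb A}+\|\nabla_3f\|_{\mathbb A}$, where $\nabla_3$ is the full gradient and norms of vectors are summed over components. Both spaces are Banach algebras. We use them because $\cos\mu x_1$ has norm one in $\mathbb A$ for every integer $\mu$. Put $\mathbf s=\operatorname{diag}(1,1,s)$.

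**Lemma S4.** *For $H\in\mathbb A^3$, let $\mathcal SH$ be the mean-zero $f\in H^1(\mathcal D)$ such that $\langle\mathbf s\nabla_3f,\nabla_3\varphi\rangle=\langle H,\nabla_3\varphi\rangle$ for all $\varphi\in H^1(\mathcal D)$. Then $\|\mathcal SH\|_{\mathbb A^1}\le C\|H\|_{\mathbb A}$.*

*Proof.* Work with one Fourier mode $k$, drop its index, and write $H=(H_h,H_3)$. The function $p=sf'-H_3$ satisfies
$$p'=|k|^2f+ik\cdot H_h,\qquad p(-1)=p(0)=0.$$
For $k=0$ this gives $sf'=H_3$, which suffices. For $k\ne0$ we show that $|k|\|f\|_\infty+\|f'\|_\infty\le C\|H\|_\infty$. By linearity, there are two cases. In each, $I\subset[-1,0]$ is an arbitrary interval of length $1/|k|$.

Suppose $H_3=0$. The maximum principle gives $|k|\|f\|_\infty\le C\|H\|_\infty$, so $\|p'\|_\infty\le C|k|\|H\|_\infty$. Integrating $f'=p/s$ over $I$ gives $\sup_I|p|\le2s_+|k|\|f\|_\infty+\|p'\|_\infty/|k|\le C\|H\|_\infty$.

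Suppose $H_h=0$. Then $p''=|k|^2(p+H_3)/s$, and the maximum principle gives $\|p\|_\infty\le C\|H\|_\infty$. Hence $\|f'\|_\infty\le C\|H\|_\infty$. Integrating $p'=|k|^2f$ over $I$ gives $|k|\sup_I|f|\le2\|p\|_\infty+\|f'\|_\infty$.

Summing over $k$ completes the proof. ∎

**Lemma S5.** *There are $\varepsilon\in(0,1)$ and $\rho,c,C>0$, depending only on $s$ and $T$, with the following property. Let $\mu\ge1$ be an integer, and let $\theta\in C([0,T];L^2)$ be real with $\sup_t\|\theta(t)\|\le\varepsilon$. Then (2.1)–(2.2) has solutions $q^\pm$ with initial values $\pm Q$, where*
$$Q=\varepsilon\,\mathbb 1_{z<-1/2}\cos\mu x_1.$$
*These solutions are bounded by $\varepsilon$, supported in $z\le-1/2$ and measurable in $\theta$. For all $t\in[0,T]$,*
$$\|\eta^+(t)-\eta^-(t)\|\le Ce^{-\rho\mu},\qquad\|u^+(t)-u^-(t)\|\ge c/\mu .$$

*Proof.* Until $\varepsilon$ is fixed at the end, all constants are independent of both $\mu$ and $\varepsilon$.

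*Step 1: the Lagrangian velocity is holomorphic.* For small real $\Xi\in(\mathbb A^1)^2$, the map $\Phi(a,z)=(a+\Xi(a,z),z)$ is a bi-Lipschitz homeomorphism of $\mathcal D$. Let $\mathbf J$ be its Jacobian matrix and $J=\det\mathbf J$. Let $u^{\rm int}$ be generated by $q=Q\circ\Phi^{-1}$, and set $V(\Xi)=u^{\rm int}\circ\Phi$.

Put $\mathbf n_1=(0,-1,0)$ and $\mathbf n_2=(1,0,0)$. Differentiating (2.2) horizontally shows that $u^{\rm int}_\alpha$ is the mean-zero $H^1$ solution of
$$\langle\mathbf s\nabla_3u^{\rm int}_\alpha,\nabla_3\varphi\rangle=\langle q\,\mathbf n_\alpha,\nabla_3\varphi\rangle\qquad\text{for all }\varphi\in H^1(\mathcal D).$$
Changing variables gives $V_\alpha=f-\langle J,f\rangle$, where $f$ is the unique solution of
$$f=\mathcal S\big[(\mathbf s-J\mathbf J^{-1}\mathbf s\mathbf J^{-\top})\nabla_3f+QJ\mathbf J^{-1}\mathbf n_\alpha\big]. \tag{S6}$$
The coefficients in (S6) are holomorphic $\mathbb A$-valued functions of small complex $\Xi$, and the first vanishes at $\Xi=0$. Also $\|Q\|_{\mathbb A}=\varepsilon$.

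By Lemma S4 and a Neumann series, there is $\rho\in(0,c_0/16]$ such that $V$ extends holomorphically to $\|\Xi\|_{\mathbb A^1}<2\rho$, with $\|V\|_{\mathbb A^1}\le C\varepsilon$. By Cauchy's estimate, $V$ has Lipschitz constant $C\varepsilon$ on the ball of radius $\rho$.

*Step 2: a family of solutions.* Let $\chi(z)$ be smooth, equal to one for $z\le-1/2$ and zero for $z\ge-1/4$. For complex $h$ with $|\operatorname{Im}h|<\rho$, consider
$$\dot\Xi=V(\Xi)+\chi\sum_{j\ne0}ij^\perp\theta_j(t)\,G_j\,e^{ij\cdot(a+he_1+\Xi)},\qquad\Xi(0)=0. \tag{S7}$$
By Lemma S1(a), $\|\chi G_je^{ij\cdot a}\|_{\mathbb A^1}\le Ce^{-c_0|j|/4}$. On the ball of radius $\rho$, the series in (S7) and its $\Xi$-derivative are therefore bounded by
$$C\varepsilon\sum_j|j|^2e^{-c_0|j|/4+2\rho|j|}\le C\varepsilon.$$
For small $\varepsilon$, Picard iteration gives a unique solution $\Xi^h$ on $[0,T]$. It satisfies $\|\Xi^h\|_{\mathbb A^1}\le C\varepsilon$, is holomorphic in $h$, and is continuous in $\theta$.

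For real $h$, the solution is real. The associated $\Phi_t$ is the flow of the Lipschitz field $u^{\rm int}+\chi u^{\rm sur}(\cdot+he_1)$. This field is horizontal and divergence free, so $\Phi_t$ preserves measure and $Q\circ\Phi_t^{-1}$ is transported by it. On the support of $Q\circ\Phi_t^{-1}$ we have $\chi=1$. Translating by $he_1$ thus gives a solution $q^h$ of (2.1)–(2.2) with surface field $\theta$ and initial value $Q(\cdot-he_1)$. Take $q^+=q^0$ and $q^-=q^{\pi/\mu}$.

*Step 3: the sea levels are close.* The moment (2.4) of $q^h$ is
$$Y_k^h(t)=\big\langle Q,\;G_ke^{-ik\cdot(a+he_1+\Xi^h(t))}\big\rangle .$$
This expression is holomorphic in the strip $|\operatorname{Im}h|<\rho$. By Lemma S1(a), it is bounded there by $Ce^{-c_0|k|/4}$.

The function $Q$ is invariant under translation by $2\pi e_1/\mu$, so $V$ commutes with this translation. Uniqueness in (S7) gives $\Xi^{h+2\pi/\mu}(a,z)=\Xi^h(a+2\pi e_1/\mu,z)$. Hence $Y_k^h$ has period $2\pi/\mu$ in $h$.

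Shifting the contour, the coefficient of $e^{i\ell\mu h}$ in its Fourier series is at most $Ce^{-c_0|k|/4}e^{-\rho\mu|\ell|}$. The constant term cancels in a difference, so
$$|Y_k^0-Y_k^{\pi/\mu}|\le Ce^{-c_0|k|/4}e^{-\rho\mu}.$$
The two solutions share $\theta$, so (2.4) gives the first inequality.

*Step 4: the currents are separated.* Let $v^\pm$ be the interior currents of $q^\pm$. Let $\Phi^\pm$ be the flows of $v^\pm+\chi u^{\rm sur}$, and put $w^\pm=v^\pm\circ\Phi^\pm$.

We have $V(0)=\varepsilon\nabla^\perp\{f(z)\cos\mu x_1\}$, where $(sf')'-\mu^2f=\mathbb 1_{z<-1/2}$. Testing this equation against a fixed smooth function of integral one, supported in $(-1,-1/2)$, gives $\|f\|\ge c/\mu^2$. The Fourier coefficient of $V(0)$ at $\mu e_1$ therefore has norm at least $c\varepsilon/\mu$.

Translation by $\pi e_1/\mu$ reverses the sign of $V(0)$. Steps 1 and 2 then give $\|w^\pm\mp V(0)\|_{\mathbb A^1}\le C\varepsilon^2$. The coefficients of these remainders at $\mu e_1$ are at most $C\varepsilon^2/\mu$. Thus
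$$\|w^+-w^-\|\ge(c\varepsilon-C\varepsilon^2)/\mu .$$

Next, $\langle q^\pm,\varphi\rangle=\pm\langle Q,\varphi\circ\Phi^\pm\rangle$. One integration by parts in $a_1$ gives $\|q^\pm\|_{-1}\le C\varepsilon/\mu$, and so $\|w^\pm\|=\|v^\pm\|\le C\varepsilon/\mu$. Since $\chi u^{\rm sur}$ is Lipschitz, Gronwall's inequality yields $\|\Phi^+-\Phi^-\|\le C\varepsilon/\mu$. By Step 1, $v^-$ has Lipschitz constant at most $C\varepsilon$. As $\Phi^+$ preserves measure,
$$\|u^+-u^-\|=\|w^+-v^-\circ\Phi^+\|\ge\|w^+-w^-\|-C\varepsilon\|\Phi^+-\Phi^-\|\ge(c\varepsilon-C\varepsilon^2)/\mu .$$
Fixing $\varepsilon$ small enough completes the proof. ∎

*Proof of Theorem 3.* Take $\sigma_k=e^{-|k|}$, $\theta=B$ and $b=d=0$. A centered Gaussian measure on a separable Banach space charges every ball about the origin. So the event $E=\{\sup_t\|B(t)\|\le\varepsilon\}$ has positive probability, which does not depend on $n$.

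On $E$, use the two solutions of Lemma S5 with $\mu=\lceil\rho^{-1}\log n\rceil$. Off $E$, set $q^\pm=0$; the argument does not depend on this choice. Both laws belong to $\mathcal P(M)$ for large $M$, with $\Lambda=\max(1,\sup_t\|B(t)\|_1)$.

Conditionally on a path $B\in E$, the two observation laws are Gaussian with a common covariance. Their Kullback–Leibler divergence is at most $Cne^{-2\rho\mu}\le C/n$. By Pinsker's inequality, their total variation distance is at most $1/2$ for large $n$. Applying the triangle inequality on their common part, every estimator satisfies
$$\mathbb E_+\|\check u-u^+(t)\|+\mathbb E_-\|\check u-u^-(t)\|\ge\tfrac12\,\mathbb E\big\{\mathbb 1_E\|u^+(t)-u^-(t)\|\big\}\ge\frac{c\,\mathbb P(E)}{2\mu}.$$
Since $\mu\le C\log n$, the theorem follows. ∎

*Proof of Proposition 2.* (a) Let $\theta=B$ depend only on $x_2$. Let $\Psi(x_2,z)\ne0$ be smooth, have horizontal mean zero, and vanish near $z=0$ and $z=-1$. Compare the flow having $q=0$ with the flow obtained by adding $\Psi$ to its stream function. Both are independent of $x_1$ and have steady $q$, so both solve (2.1). Their surface records coincide.

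(b) Use the two flows in the proof of Theorem 3, with $\mu=1$.

(c) Let $q^+$ be the first flow in (b). Compare it with the flow having $q=0$ and surface coefficients $\theta_k-Y_k^+/G_k(0)$. By (2.4), the sea levels agree. We have $G_k(0)\ge|k|^{-2}$. Since $q^+$ is supported in $z\le-1/2$, Lemma S1(a) and (S3) show that $Y_k^+$ and $\dot Y_k^+$ decay exponentially in $|k|$. The second flow therefore also satisfies Assumptions 1 and 2. Its interior current vanishes, while that of $q^+$ is nonzero on $E$. ∎
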